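\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sliding and block motion of images using Sobolev flow fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The interpolation of two planar images by a transport equation with a
divergence free flow field in $H^s$ is considered, and it is asked whether
such fields can produce discontinuous motion. We show that every compactly
supported, piecewise smooth bijection with Jacobian one (with finitely many
pieces and no cusps) is exactly the time-one map of a field that is bounded
in $H^s$ for all $s<2$. This range is sharp. To reproduce a map with a jump
outside a set of area $\eps$, the field needs a norm of order at least
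$|\log\eps|^{1/2}$ if $s=2$ and $|\log\eps|$ if $s>2$. Both orders are
attained for finite compositions of exchanges of regions, such as block
permutations. For a bar that breaks in two, the optimal value of the control
problem with regularization parameter $\lambda\to0$ is of exact order
$\lambda$, $\lambda|\log\lambda|$ and $\lambda|\log\lambda|^2$ for
$1\le s<2$, $s=2$ and $s>2$, respectively.
\end{abstract}

\section{Introduction}
\label{sec:1}

The motion between two frames of a video is rarely continuous. Objects slide
past each other, and a block based coder moves every block on its own. In the
optimal control approach to image interpolation, which Chen and Lorenz
\cite{chen} developed from the work of Borz\`{\i}, Ito and Kunisch
\cite{borzi}, the first frame is transported towards the second by a
divergence free flow field with a Sobolev penalty. The analysis in
\cite{chen} uses $H^3$ and the computations use $H^1$. That paper ends by
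observing that both spaces exclude fields with jumps, and it proposes $BV$
fields for future work. Control problems with fields of low regularity have
since been studied in \cite{mang,jarde,haubner}, and a framework with
discontinuous velocities for sliding motion is given in \cite{bao}. However,
the data term sees only the final map of the flow. We ask which discontinuous
final maps the Sobolev fields can produce, and at what cost.

It is classical that area preserving maps can be approximated by smooth
flows if the cost is ignored \cite{brenier}. Exact cut and paste motions,
such as turns and permutations of squares, are usually produced by $BV$
fields with jumps \cite{depauw,bianchini,bourabee}. Smoothing such a jump
over a layer of width $\eps$ gives an $H^s$ norm of order $\eps^{1/2-s}$. Two
lines of work on Sobolev fields come closest to ours. Yao and Zlato\v{s}
\cite{yao} and Elgindi and Zlato\v{s} \cite{elgindi} turn a square by a field
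which is tangent to its boundary and lies in $W^{1,p}$ inside the square for
$p<(3+\sqrt5)/2$. This yields the folded baker's map, whereas for the
classical baker's map it is remarked in \cite{elgindi} that no regularity
beyond $BV$ seems possible. Alberti, Crippa and Mazzucato \cite{alberti}
construct fields in $W^{1,p}$ for all $p<\infty$ which split a set in two and
collapse a segment to a point. They prescribe the evolution of a set, but not
the map.

In this paper we prescribe the map. Theorem~\ref{thm:exact} shows that every
compactly supported, piecewise smooth bijection with Jacobian one, with
finitely many pieces and no cusps, is the time-one map of a field which is
bounded in $H^s$ for all $s<2$. Such a field is H\"older continuous in space
and bounded in every $W^{1,p}$ with $p<\infty$. Hence the $H^1$ model can
rotate a disc against a fixed background, or permute blocks, without any
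error. The classical baker's map is covered as well, if the field may use a
thin margin around the square. For $s\ge2$ a jump can only be approximated.
Theorem~\ref{thm:lower} gives the lower bounds $|\log\eps|^{1/2}$ for $s=2$
and $|\log\eps|$ for $s>2$. Theorem~\ref{thm:upper} shows that they are
attained by finite compositions of exchanges of regions. From this we obtain
in Theorem~\ref{thm:value} sharp rates for the optimal value of the cost
functional of \cite{chen} on the corresponding image pairs.

The collapse of a segment is an idea from \cite{alberti}. We use it as a
change of variables which turns each dyadic layer of a slip into a smooth
motion of a small square. The reduction to slips relies on standard tools for
diffeomorphism groups, namely fragmentation, commutators and Moser's method
\cite{banyaga,moser}. The lower bound is the usual Gronwall--Osgood argument,
and the new point is that it is attained.

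\section{Modeling}
\label{sec:2}

Let $\Omega\subset\R^2$ be bounded, open and convex, and normalize the final
time to $T=1$. Points are written $z=(x,y)$, and $B_r$ is the disc of radius
$r$ around $0$. For $s\ge1$ let $Y_s$ be the space of divergence free fields
$b\in L^2([0,1];H^s(\R^2)^2)$ which vanish outside $\Omega$, with norm
$\|b\|_s$. By \cite{diperna}, each $b\in Y_s$ has a unique area preserving
flow, almost all trajectories are absolutely continuous, and the time-one map
$\Phi_b$ is a bijection up to null sets. We say that $b$ \emph{realizes}
$\Phi_b$. Running fields one after another realizes the composition of their
maps, and reversing time realizes the inverse. Maps are identified if they
agree almost everywhere, and compositions are written as products.

The solution of $\partial_tu+b\cdot\nabla u=0$, $u(0)=u_0$, satisfies
$u(1)=u_0\circ\Phi_b^{-1}$. Thus the optimal value of the control problem is
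\begin{equation}
\label{eq:value}
v_s(\lambda)=\inf_{b\in Y_s}\
\frac12\|u_0\circ\Phi_b^{-1}-u_T\|_{L^2(\Omega)}^2+\frac\lambda2\|b\|_s^2 .
\end{equation}
Up to equivalent norms, $s=3$ and $s=1$ are the two cases in \cite{chen}. For
an area preserving bijection $\Psi$ of $\Omega$ we define the cost of accuracy
$\eps$ by
\begin{equation}
\label{eq:cost}
c_s(\Psi,\eps)=\inf\big\{\|b\|_s \;:\; b\in Y_s,\ |\{\Phi_b\ne\Psi\}|\le\eps\big\}.
\end{equation}
Its growth will be described by the exponent
\[
\nu=0\ \text{ for }1\le s<2,\qquad \nu=\tfrac12\ \text{ for }s=2,\qquad
\nu=1\ \text{ for }s>2 .
\]

Next we specify the motions. Smooth means $C^\infty$ up to the boundary, and
an \emph{arc} is a smoothly embedded closed interval.

\begin{definition}
A \emph{cell} is a closed Jordan domain bounded by finitely many arcs, with
interior angles in $(0,2\pi)$. A \emph{tiling} of a cell $P$ is a finite
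family of cells with disjoint interiors and union $P$, whose boundaries
consist of finitely many arcs that meet only at endpoints. A map $\Psi$ is
\emph{piecewise smooth} if it is the identity outside a cell $P\subset\Omega$
and there are tilings $(P_i)$ and $(P_i')$ of $P$ such that $\Psi$ agrees in
the interior of $P_i$ with a smooth diffeomorphism $P_i\to P_i'$ of Jacobian
one.
\end{definition}

\begin{definition}
A \emph{copy} of a cell $P$ is a smooth injective map $f$ with Jacobian one,
defined near $P$. If $P$ and $f(P)$ lie in $\Omega$ and have disjoint
interiors, the map which equals $f$ on $P$, $f^{-1}$ on $f(P)$ and the
identity elsewhere is called an \emph{exchange}.
\end{definition}

Permutations of blocks, rotations of a disc by a rational multiple of $\pi$,
and affine quarter turns of a rectangle are finite compositions of exchanges.
So is the baker's map, which consists of three such turns.

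\begin{definition}
A map $\Psi$ \emph{has a jump} if there are two sets with positive lower
density at a common point whose images under $\Psi$ have positive distance.
\end{definition}

A piecewise smooth map is either continuous or has a jump.

All fields will be of the form
$\nabla^\perp\psi=(-\partial_y\psi,\partial_x\psi)$ with a stream function
$\psi(t,z)$. A \emph{smooth flow map} in an open set $U$ is the time-one map
of a smooth stream function with compact support in $U$. If $\psi$ and
$\tilde\psi$ have flows $\phi^t$ and $\tilde\phi^t$, then
\begin{equation}
\label{eq:quotient}
(\phi^t)^{-1}\tilde\phi^t\quad\text{is the flow of}\quad(\tilde\psi-\psi)\circ\phi^t .
\end{equation}
Shrinking a flow by a factor $r\le1$ replaces $b$ by $r\,b(\cdot/r)$, and
\begin{equation}
\label{eq:scaling}
\|r\,b(\cdot/r)\|_{H^s}\le r^{2-s}\|b\|_{H^s}.
\end{equation}

We use three classical facts. They follow from the smooth Schoenflies and
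disc theorems \cite{hirsch}, Smale's theorem \cite{smale} and Moser's method
\cite{moser,dacorogna}. A cell with smooth boundary is called a \emph{smooth
disc}.
\begin{enumerate}
\item[(F1)] A smooth disc can be mapped onto the closed unit disc by an
orientation preserving diffeomorphism. A given arc which crosses the disc and
meets the boundary transversally at its two ends can be sent to a diameter.
\item[(F2)] A diffeomorphism of a smooth disc with Jacobian one is the
time-one map of a smooth stream function which vanishes on the boundary.
\item[(F3)] Let $U$ be open and convex. Let $f_1,\dots,f_m$ be copies of
disjoint cells $K_1,\dots,K_m\subset U$ with disjoint images
$f_j(K_j)\subset U$. Then some smooth flow map in $U$ agrees with $f_j$ on
$K_j$ for all $j$.
\end{enumerate}

\section{Analysis of Exact Transport}
\label{sec:3}

Let $\cG$ be the group of maps realized by a field which is supported in a
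compact subset of $\Omega$ and belongs to $L^\infty([0,1];H^s)$ for every
$s<2$. We first show that $\cG$ contains slips along a segment. Then we pass
to closed curves and to corners, and finally we factor a piecewise smooth map
into such motions. Convexity of $\Omega$ is not used in this section.

\subsection{Sliding along a Segment}

\begin{lemma}
\label{lem:product}
Let $F_1,F_2,\dots$ be realized by fields $b_k$ supported in one compact
subset of $\Omega$. If $\sup_k k^2\|b_k\|_{L^\infty H^s}<\infty$ for every
$s<2$, then $F_n\cdots F_1$ converges almost everywhere to an element of
$\cG$.
\end{lemma}

\begin{proof}
Run $b_k$, accelerated by the factor $k(k+1)$, during the time interval
$[1-\frac1k,1-\frac1{k+1}]$. The resulting field is bounded in $H^s$ by twice
the above supremum. Its flow at time $1-\frac1{n+1}$ is $F_n\cdots F_1$, and
almost every trajectory is continuous at $t=1$.\qed
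\end{proof}

The next lemma contains the main construction.

\begin{lemma}
\label{lem:segment}
Let $\psi$ be smooth on $[0,1]\times\{y\ge0\}$, with spatial support in
$[-1,1]\times[0,1]$ and $\psi=0$ for $y=0$. Let $\phi$ be its time-one map,
extended by the identity to $y<0$. Then $\phi$ is realized by a field
supported in $B_4$. For each $s<2$, the $L^\infty H^s$ norm of this field is
bounded in terms of $s$ and of bounds for the spatial derivatives of $\psi$.
\end{lemma}

\begin{proof}
We first split the slip into layers. Write $\psi=y\,m(t,x,y)$ and put
$M=\sup|\partial_xm|$. Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=0$ on
$(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $k\ge0$ let $\phi_k^t$
be the flow of the smooth stream function
\[
\psi_k=\psi\,\chi(e^M4^ky),
\]
and set $\phi_k=\phi_k^1$ and $Z_k=[-1,1]\times[0,4^{-k}]$. Along all these
flows $|\dot y|\le M|y|$. Therefore $\phi_k=\phi$ outside $Z_k$. By
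\eqref{eq:quotient}, the map $g_k=\phi_k^{-1}\phi_{k+1}$ is the time-one map
of $(\psi_{k+1}-\psi_k)\circ\phi_k^t$, which is supported in $Z_k$.

In the coordinates $(x,Y)=N_k(x,y):=(x,4^ky)$ stream functions are multiplied
by $4^k$. Hence $\tilde\phi_k^t=N_k\phi_k^tN_k^{-1}$ has the stream function
$Y\,m(t,x,4^{-k}Y)\,\chi(e^MY)$. Its derivatives are bounded independently of
$k$ for $0\le Y\le e^M$, so the same holds for the derivatives of
$\tilde\phi_k^t$ on $Z_0$. It follows that the stream function of
$N_kg_kN_k^{-1}$, namely
\begin{equation}
\label{eq:layer}
\Big[Y\,m(t,x,4^{-k}Y)\big(\chi(4e^MY)-\chi(e^MY)\big)\Big]\circ\tilde\phi_k^t ,
\end{equation}
is supported in $Z_0$ and has derivatives bounded independently of $k$.

Now we collapse the segment. Let $D=\operatorname{diag}(\frac12,2)$. Cutting
off the stream function $xy\log2$ outside $B_3$ gives a smooth flow map $A$ in
$B_4$ with $A=D$ on $[-1,1]^2$. Put
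\[
A_k(z)=2^{-k}A(2^kz),\qquad W_0=\mathrm{id},\qquad W_k=A_{k-1}\cdots A_0 .
\]
For $j\le k$ we have $D^jZ_k\subset[-2^{-j},2^{-j}]^2$, and thus $W_k=D^k$ on
$Z_k$. Since $g_k$ is the identity outside $Z_k$,
\[
G_k:=W_kg_kW_k^{-1}=D^kg_kD^{-k}.
\]
But $D^k=2^{-k}N_k$. So $G_k$ is the time-one map of \eqref{eq:layer}, shrunk
by the factor $2^{-k}$. By \eqref{eq:scaling}, both $A_k$ and $G_k$ are
realized by fields of $L^\infty H^s$ norm at most $C2^{-k(2-s)}$.

Since $A_kG_k^{-1}=W_{k+1}g_k^{-1}W_k^{-1}$, we obtain the telescoping
identity
\begin{equation}
\label{eq:telescope}
(A_{n-1}G_{n-1}^{-1})\cdots(A_0G_0^{-1})
=W_n\,g_{n-1}^{-1}\cdots g_0^{-1}=W_n\,\phi_n^{-1}\phi_0 .
\end{equation}
By Lemma~\ref{lem:product} and its proof, the left-hand side converges to a
map $F$ and $W_n$ converges to a map $W$, both realized in $B_4$ with the
claimed bounds. For almost every $z$ we have
$\phi_n^{-1}\phi_0(z)=\phi^{-1}\phi_0(z)$ for all large $n$. Hence
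\eqref{eq:telescope} yields $F=W\phi^{-1}\phi_0$, that is,
$\phi=\phi_0F^{-1}W$.\qed
\end{proof}

\subsection{Sliding along a Closed Curve}

To treat corners later on, we allow the stream function to be singular at
finitely many points.

\begin{lemma}
\label{lem:curve}
Let $P\subset\Omega$ be a smooth disc, let $V\subset P$ be finite, and put
$d(z)=\min\{1,\operatorname{dist}(z,V)\}$. Let $\psi$ be smooth on
$[0,1]\times(P\setminus V)$, vanish on $\partial P$ and satisfy
\begin{equation}
\label{eq:tame}
|\nabla^j\psi|\le C_j\,d^{\,2-j}\qquad\text{for all }j\ge0 .
\end{equation}
Then its time-one map $\phi$, extended by the identity, belongs to $\cG$.
\end{lemma}

\begin{proof}
Fix a small $\delta\le\frac14$, depending on $P$ and $\Omega$. Take a Whitney
covering of $P\setminus V$ by discs $U_i$ with centres $z_i\in P\setminus V$,
radii $r_i=\delta d(z_i)$ and bounded overlap. Let $(\rho_i)$ be a subordinate
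partition of unity with $|\nabla^j\rho_i|\le C_j'r_i^{-j}$. There are
boundedly many discs of each dyadic size. If we order them by decreasing
radius, then $r_i\le Ce^{-ci}$ with some $c>0$.

The functions $\psi_i=(\rho_1+\dots+\rho_i)\psi$, with $\psi_0=0$, satisfy
\eqref{eq:tame} uniformly in $i$. Since $\cG$ is a group, we may divide
$[0,1]$ into short intervals and treat each of them separately. After
rescaling time we can thus assume $|\nabla\psi_i|\le\delta d/2$. Then a
trajectory of any $\psi_l$ which meets $2U_i$ moves by at most $r_i$.

Let $\phi_i^t$ be the flow of $\psi_i$ and $\phi_i=\phi_i^1$. The map
$g_i=\phi_{i-1}^{-1}\phi_i$ has the stream function
$(\rho_i\psi)\circ\phi_{i-1}^t$. This function vanishes on $\partial P$, is
supported in $2U_i$, and its derivatives of order $j$ are $O(r_i^{2-j})$. We
claim that $g_i$, extended by the identity, is realized by a field of
$L^\infty H^s$ norm at most $C_sr_i^{2-s}$, supported within distance
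$C\delta$ of $P$.

If $2U_i$ does not meet $\partial P$, this is \eqref{eq:scaling}. Otherwise
choose Cartesian coordinates centred at a point of $2U_i\cap\partial P$ in
which $P$ is locally $\{y\ge\gamma(x)\}$ with $\gamma'(0)=0$. The chart
$(x,y-\gamma(x))$ preserves area and has derivatives bounded independently of
$i$. After applying it and magnifying by $1/(8r_i)$ we are in the situation of
Lemma~\ref{lem:segment}, with bounds independent of $i$. Transforming the
resulting field back proves the claim.

By Lemma~\ref{lem:product}, the maps $\phi_n^{-1}=g_n^{-1}\cdots g_1^{-1}$
converge to an element of $\cG$. Every trajectory of $\psi$ in $P\setminus V$
keeps a positive distance from $V$, so $\psi_n=\psi$ near it for large $n$.
Hence the limit is $\phi^{-1}$.\qed
\end{proof}

\subsection{Corners}

We call a homeomorphism $f$ \emph{conical} if it is smooth with Jacobian one
outside a finite set, and if near each exceptional point $v$ it has the form
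\begin{equation}
\label{eq:conical}
(r,\theta)\mapsto\big(r\,R(r,\theta),\,\Theta(r,\theta)\big)
\end{equation}
in polar coordinates around $v$ and $f(v)$. Here $R>0$ and $\Theta$ are
required to be smooth up to $r=0$. The Jacobian condition gives
$R^2\partial_\theta\Theta=1$ at $r=0$, so \eqref{eq:conical} is a
diffeomorphism in the variables $(r,\theta)$. A smooth diffeomorphism has the
form \eqref{eq:conical} at every point. Hence compositions and inverses of
conical maps are conical. The arcs issuing from $v$ are locally the smooth
graphs $\theta=\vartheta(r)$. Therefore conical maps take subcells to subcells
and tilings to tilings.

A stream function $\psi=r^2a(t,r,\theta)$ with smooth $a$ satisfies
\eqref{eq:tame} near $r=0$. Its flow solves $\dot r=-r\,\partial_\theta a$,
$\dot\theta=2a+r\,\partial_ra$, and so consists of conical maps. Since $r$
changes by a bounded factor, a radial cutoff of $\psi$ does not change the
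flow close to $r=0$.

\begin{lemma}
\label{lem:round}
Let two arcs issue from $v$ in different directions. There is a stream
function $r^2a(t,r,\theta)$, supported in an arbitrarily small disc around
$v$, whose time-one map takes them near $v$ to two opposite rays.
\end{lemma}

\begin{proof}
Write the arcs as $\theta=\vartheta_\pm(r)$ with
$0=\vartheta_-(0)<\vartheta_+(0)<2\pi$. Put
$\vartheta_-^t=(1-t)\vartheta_-$ and $\vartheta_+^t=(1-t)\vartheta_++t\pi$.
For small $r$ these angles stay uniformly apart modulo $2\pi$. With a narrow
$2\pi$-periodic bump function $\zeta$ satisfying $\zeta(0)=1$ we set
\[
\psi=\sum_\pm\zeta\big(\theta-\vartheta_\pm^t(r)\big)
\int_0^r\varrho\,\partial_t\vartheta_\pm^t(\varrho)\,d\varrho .
\]
On the curve $\theta=\vartheta_\pm^t(r)$ we have
$\partial_r\psi+\partial_r\vartheta_\pm^t\,\partial_\theta\psi
=r\,\partial_t\vartheta_\pm^t$. Since $\dot\theta=\partial_r\psi/r$ and
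$\dot r=-\partial_\theta\psi/r$, this says that the flow carries the moving
curve. A radial cutoff completes the proof.\qed
\end{proof}

\begin{lemma}
\label{lem:cell}
Every conical map $h$ of a cell $P\subset\Omega$ onto itself, extended by the
identity, belongs to $\cG$.
\end{lemma}

\begin{proof}
The maps of Lemma~\ref{lem:round} belong to $\cG$, by Lemma~\ref{lem:curve}
applied to a small disc. Conjugating with them, we may assume that $P$ is a
smooth disc.

Let $v$ be an exceptional point of $h$. Choose smooth charts $c$ at $v$ and
$c'$ at $h(v)$, with Jacobian one, onto neighbourhoods of $0$ in the plane or
in the upper half-plane. The germ $f=c'hc^{-1}$ has the form
\eqref{eq:conical}. We join the identity to $f$ by the two consecutive paths
\[
\big(r\,(\Theta_t')^{-1/2},\Theta_t\big)\ \text{ with }\
\Theta_t=(1-t)\theta+t\,\Theta(0,\theta),
\qquad
\big(r\,R(tr,\theta),\Theta(tr,\theta)\big),
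\]
where $0\le t\le1$. The second path is $f(tz)/t$. Both preserve area and are
smooth in $(t,r,\theta)$. Their angular velocity $q(t,r,\theta)$ is therefore
smooth, and their stream function $\int_0^r\varrho\,q\,d\varrho$ is of the
form $r^2a$. In the half-plane case it vanishes for $\theta=0,\pi$.

Cut off these stream functions and pull them back by $c$. By
Lemma~\ref{lem:curve} we get a conical map $k\in\cG$ of $P$ which is smooth
except at $v$ and equals $c^{-1}fc$ near $v$. Then $hk^{-1}=c'^{-1}c$ near
$v$, so $hk^{-1}$ has one exceptional point less than $h$. After finitely
many steps we reach a smooth diffeomorphism of $P$. It belongs to $\cG$ by
(F2) and Lemma~\ref{lem:curve}.\qed
\end{proof}

\subsection{Existence of an Exact Flow Field}

A \emph{crosscut} of a cell is a simple path of finitely many arcs which joins
two different boundary points through the interior and divides the cell into
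two cells.

\begin{lemma}
\label{lem:crosscut}
Two cells $P,P'$ of equal area are related by a conical map. If they are
divided by crosscuts into $P_1,P_2$ and $P_1',P_2'$ with $|P_j|=|P_j'|$, the
map can be chosen to take $P_j$ onto $P_j'$.
\end{lemma}

\begin{proof}
We prove the second statement; for the first one omit the crosscut. By
Lemma~\ref{lem:round} we may assume that the cells are smooth discs and that
the crosscuts are arcs transversal to the boundary. By (F1) there is an
orientation preserving diffeomorphism $F$ with $F(P_j)=P_j'$.

Let $\omega_0$ be the area form and write $F^*\omega_0-\omega_0=d\sigma$. By
Stokes' theorem $\int_{\partial P_j}\sigma=0$ for $j=1,2$. So $\sigma$ has a
primitive along the graph $\partial P_1\cup\partial P_2$, and by
transversality this primitive extends smoothly to $P$. Subtracting its
differential, we may assume that $\sigma$ vanishes on vectors tangent to the
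graph. Define $X_t$ by $(\omega_0+t\,d\sigma)(X_t,\cdot)=-\sigma$. This field
is tangent to the graph, so its time-one map $\mu$ preserves $P_1$ and $P_2$.
By Moser's computation $\mu^*F^*\omega_0=\omega_0$, and $F\mu$ is the required
map.\qed
\end{proof}

\begin{theorem}[Exact transport]
\label{thm:exact}
Every piecewise smooth map $\Psi$ is the time-one map of a divergence free
field which has compact support in $\Omega$ and belongs to
$L^\infty([0,1];H^s)$ for all $s<2$.
\end{theorem}

\begin{proof}
Let $\cK(P)$ be the group generated by the conical maps of subcells of $P$
onto themselves, extended by the identity. By Lemma~\ref{lem:cell} it suffices
to show the following: a bijection $\Psi$ of $P$ which maps the cells of one
tiling conically onto those of another belongs to $\cK(P)$. This statement is
invariant under conical changes of variables. By Lemma~\ref{lem:crosscut} we
may take $P$ to be a rectangle.

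We claim that for each tiling of a rectangle some $g\in\cK(P)$ maps every tile
conically onto a vertical strip of $P$. For one tile this is trivial.
Otherwise choose a tile $P_1$ which contains an arc of $\partial P$. The
Jordan curve $\partial P_1$ is not contained in $\partial P$, and a component
of $\partial P_1\setminus\partial P$ is a path with two different endpoints on
$\partial P$. It is a crosscut, because all angles of the tiling are positive.
By Lemma~\ref{lem:crosscut}, a conical map of $P$ onto itself takes the two
sides of the crosscut to two vertical strips. Each strip is tiled by fewer
cells, and the claim follows by induction.

Let $g$ and $g'$ be such maps for the two tilings. Then $g'\Psi g^{-1}$ maps
strips conically onto strips of the same width. The half turn of the union of
two neighbouring strips belongs to $\cK(P)$ and reverses their order. After
composing with finitely many half turns, every strip is mapped conically onto
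itself. Such a map belongs to $\cK(P)$, and hence so does $\Psi$.\qed
\end{proof}

Since $\Omega$ can be replaced by any neighbourhood of $P$, the field can be
supported arbitrarily close to $P$.

\section{Analysis of Approximate Transport}
\label{sec:4}

In this section $s\ge2$ is fixed, and constants may depend on $s$.

\subsection{A Lower Bound}

Put $\ell(r)=\log(e\operatorname{diam}\Omega/r)$. The Cauchy--Schwarz
inequality in Fourier space gives, for $z,z'\in\Omega$ and $r=|z-z'|$,
\[
|b(z)-b(z')|\le C\|b\|_{H^s}
\Big(\int_{\R^2}\frac{\min\{1,r^2|\xi|^2\}}{(1+|\xi|^2)^s}\,d\xi\Big)^{1/2}
\le C\|b\|_{H^s}\,r\,\ell(r)^{1-\nu}.
\]
By Osgood's criterion the flow of $b\in Y_s$ consists of homeomorphisms. If
$r(t)$ is the distance of two trajectories, then
$|\frac{d}{dt}\ell(r(t))^\nu|\le C\|b(t)\|_{H^s}$. Thus
\begin{equation}
\label{eq:separation}
C\|b\|_s\ge\ell(|z-z'|)^\nu-\ell(|\Phi_b(z)-\Phi_b(z')|)^\nu .
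\end{equation}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $s\ge2$ and let $\Psi$ have a jump. Then there is $c>0$ with
$c_s(\Psi,\eps)\ge c|\log\eps|^\nu$ for all small $\eps$.
\end{theorem}

\begin{proof}
Each of the two sets in the definition of a jump has area larger than $\eps$
within distance $C\sqrt\eps$ of the common point. If $\Phi_b=\Psi$ outside a
set of area $\eps$, we therefore find $z,z'$ with $|z-z'|\le2C\sqrt\eps$ whose
images under $\Phi_b$ are at least a fixed distance apart. Now apply
\eqref{eq:separation}.\qed
\end{proof}

\subsection{A Shear with a Jump}

For a bounded, open and convex $U$, let $\cS(U)$ be the set of area preserving
bijections $\Psi$ of $U$ with $c_s(\Psi,\eps)=O(|\log\eps|^\nu)$, where
\eqref{eq:cost} is formed with $U$ in place of $\Omega$. Under composition the
areas of the exceptional sets add up at most, and inversion does not change
them. So $\cS(U)$ is a group, and it contains the smooth flow maps in $U$. We
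extend maps by the identity and put $\cS=\bigcup_R\cS(B_R)$. This group is
invariant under conjugation with similarities.

The layers $G_k$ in Lemma~\ref{lem:segment} are too expensive for $s\ge2$. We
therefore stretch each layer further, until its displacement is much smaller
than its width. We then lose control of the map outside a box, which will be
repaired by a commutator.

\begin{lemma}
\label{lem:shear}
There is $\Sigma\in\cS$ such that, on $Q=[-2,2]^2$, we have
$\Sigma(x,y)=(x+1,y)$ for $y>0$ and $\Sigma(x,y)=(x,y)$ for $y<0$.
\end{lemma}

\begin{proof}
Put $w_k=e^{-k/s}$, $h_k=e^{-k}w_k$ and $D=\operatorname{diag}(e^{-1},e)$.

\emph{Step 1: the stretching.} Let $\zeta$ be smooth and nonincreasing, equal
to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\zeta'|\le2$. For
$s=2$ define
\[
\eta_k(r)=\zeta\Big(\frac1{L_k}\log\frac r{5w_k}\Big),\qquad L_k=2s+\frac ks .
\]
For $s>2$ define $\eta_0$ by this formula and take $\eta_k=\eta_0$ for all
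$k$. In both cases $\eta_k=1$ for $r\le5w_k$, $\eta_k=0$ for $r\ge5e^{2s}$,
and $-1/s\le r\eta_k'\le0$. Let $A_k$ be the time-one map of
$H_k=xy\,\eta_k(|z|)$, and let $W_k=A_{k-1}\cdots A_0$.

For $s=2$, the third derivatives of $H_k$ are bounded by $C/(L_k|z|)$ and
vanish outside an annulus whose radii have ratio $e^{L_k}$. With Poincar\'e's
inequality this gives $\|\nabla^\perp H_k\|_{H^2}\le CL_k^{-1/2}$. Hence in
both cases
\begin{equation}
\label{eq:stretchcost}
\sum_{k<n}\|\nabla^\perp H_k\|_{H^s}\le Cn^\nu .
\end{equation}
We claim that for $|x|\le4$
\begin{equation}
\label{eq:noreturn}
\begin{aligned}
&W_k(x,y)=D^k(x,y)&&\text{if }|y|\le h_k,\\
&W_k(x,y)\notin\R\times[-w_k,w_k]&&\text{if }|y|>h_k .
\end{aligned}
\end{equation}
To see this, let $(x(t),y(t))$ be the trajectory which follows $H_j$ during
$[j,j+1]$. We have $\dot y=y\,(\eta_j+x^2\eta_j'/|z|)$, and the bracket is at
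least $-1/s$. So $e^{t/s}|y(t)|$ is nondecreasing. As long as
$e^{t/s}e^t|y|\le1$, the point $(e^{-t}x,e^ty)$ has norm at most
$\sqrt{17}\,e^{-t/s}<5w_{\lfloor t\rfloor}$, and therefore it is the
trajectory. This proves the first line. If $|y|>h_k$, then either $|y|>1$, or
$e^{t/s}|y(t)|$ crosses the value $1$ before time $k$ while the motion is
still linear. In both cases $e^{k/s}|y(k)|>1$, which is the second line.

\emph{Step 2: the layers.} Choose a smooth $\tau$ with $0\le\tau\le2$,
$\tau=0$ on $(-\infty,0]$, $\tau=1$ on $[1,\infty)$ and $\int_0^1\tau=1$. The
function $\varphi(y)=\tau(e^{1+1/s}y)-\tau(y)$ is supported in $[0,1]$ and has
integral zero. So it has a primitive $\Lambda$ supported in $[0,1]$. Let
$\chi$ be smooth, equal to $1$ on $[-5,5]$ and supported in $[-6,6]$. Let
$S_k$ be the time-one map of the stream function
\[
-h_k\,\Lambda(y/w_k)\,\chi(x/w_k).
\]
It is supported in $[-6w_k,6w_k]\times[0,w_k]$, and for $|x|\le5w_k$ its field
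is $(e^{-k}\varphi(y/w_k),0)$. By \eqref{eq:scaling}, the $H^s$ norm of the
field is at most $Ce^{-k}w_k^{1-s}=Ce^{-k/s}$.

Let $\Sigma_0$ be a smooth flow map of a stationary field which equals
$(x+\tau(y),y)$ on $Q$, and define
\[
\Sigma_{k+1}=W_k^{-1}S_kW_k\,\Sigma_k .
\]
We show by induction that
\begin{equation}
\label{eq:profile}
\Sigma_k(x,y)=(x+\tau(y/h_k),\,y)\qquad\text{on }Q .
\end{equation}
The first coordinate in \eqref{eq:profile} lies in $[-2,4]$, so
\eqref{eq:noreturn} applies to this point. If $|y|>h_k$, then $W_k$ maps it
outside the support of $S_k$. It is not moved, and
$\tau(y/h_{k+1})=\tau(y/h_k)$. If $|y|\le h_k$, then $W_k$ acts as $D^k$ on
the segment $[-4,4]\times\{y\}$. The point is thus moved horizontally by
$\varphi(y/h_k)=\tau(y/h_{k+1})-\tau(y/h_k)$. This proves \eqref{eq:profile}.

\emph{Step 3: the limit.} The map $W_k^{-1}S_kW_k$ is the identity outside a
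set of area $12w_k^2$. Hence $\Sigma_n(z)$ and $\Sigma_n^{-1}(z)$ are
eventually constant for almost every $z$. The limit $\Sigma$ is an area
preserving bijection with $|\{\Sigma_n\ne\Sigma\}|\le Ce^{-2n/s}$, and by
\eqref{eq:profile} it has the required form on $Q$. Moreover,
\[
\Sigma_n=W_n^{-1}(A_{n-1}S_{n-1})\cdots(A_0S_0)\,\Sigma_0 .
\]
This is a product of $3n+1$ time-one maps of stationary fields supported in a
fixed disc. Give each field a time proportional to its $H^s$ norm. The norm of
the concatenated field is then the sum of these norms, which is $O(n^\nu)$ by
\eqref{eq:stretchcost} and Step~2. Taking $n$ of order $|\log\eps|$ shows
$\Sigma\in\cS$.\qed
\end{proof}

We write $B_r^\pm$ for the upper and lower halves of $B_r$, and $e_1=(1,0)$.

\begin{corollary}
\label{cor:onesided}
There is $\alpha\in\cS$ which is the identity outside $B_{12}^+$ and the
translation by $e_1$ on $B_1^+$.
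\end{corollary}

\begin{proof}
Cut off the stream function $-y/8$ between $B_{1/4}$ and $B_{1/2}$. Its
time-one map $h$ preserves both half-planes and is the translation by $e_1/8$
on $B_{1/8}$. The map $\Sigma^{-1}h^{-1}\Sigma$ is the identity outside
$\Sigma^{-1}(B_{1/2})=(B_{1/2}^+-e_1)\cup B_{1/2}^-$, and it equals $h^{-1}$
on $B_{1/2}^-$. So $h\Sigma^{-1}h^{-1}\Sigma$ is the identity outside
$B_{3/2}^+$ and equals $h$ on $B_{1/2}^+$. Magnify it by the factor $8$.\qed
\end{proof}

\subsection{Exchanges of Cells}

Let $g_1,\dots,g_m$ be copies of a cell $E$ whose images have disjoint
interiors. A permutation $\pi$ of the copies acts on the plane by
$g_i(z)\mapsto g_{\pi(i)}(z)$ for $z\in E$, and by the identity elsewhere. A
three-cycle is called \emph{separated} if its three images are disjoint. By
(F3), all separated three-cycles of $E$ in a convex open set are conjugate
under smooth flow maps in that set.

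We need a classical identity for permutations. Suppose that the bijections
$\alpha$ and $\beta$ are the identity outside sets $U_\alpha$ and $U_\beta$,
and that $E=U_\alpha\cap U_\beta$ is disjoint from $\alpha(E)$ and $\beta(E)$.
Then
\begin{equation}
\label{eq:commutator}
\alpha\beta\alpha^{-1}\beta^{-1}\quad\text{acts by}\quad
z\mapsto\alpha(z)\mapsto\beta(z)\mapsto z\quad(z\in E)
\end{equation}
and fixes all other points. This is checked directly, since $\beta$ fixes
$U_\alpha\setminus E$ and $\alpha$ fixes $U_\beta\setminus E$ pointwise.

\begin{lemma}
\label{lem:triangle}
The group $\cS$ contains a separated three-cycle of a triangle.
\end{lemma}

\begin{proof}
Call a cell \emph{movable} if one, and hence each, of its separated
three-cycles lies in $\cS$. Take $\alpha$ from Corollary~\ref{cor:onesided}
and put $\alpha'(z)=-\alpha(-z)$. Let $q$ be a smooth flow map which equals
$(x,y+\frac1{100}-x^2)$ on $B_{12}$, and let $\beta=q\alpha'q^{-1}$. We may
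take $U_\alpha=\{y\ge0\}$ and $U_\beta=\{y\le\frac1{100}-x^2\}$. Their
intersection $E$ is a convex cell, and on $E$
\[
\alpha(x,y)=(x+1,\,y),\qquad\beta(x,y)=(x-1,\,y+2x-1).
\]
By \eqref{eq:commutator}, $E$ is movable.

Now let $E$ be any movable convex cell, and let $\Pi$ be a closed half-plane
whose boundary meets the interior of $E$. Conjugate $\alpha$ with a similarity
so that it translates $E\cap\Pi$ off itself and is the identity outside a
half-disc $U_\alpha$ with $E\cap\Pi\subset U_\alpha\subset\Pi$. Let $\beta$ be
the separated three-cycle on $E$ and two translates of $E$ which do not meet
$U_\alpha$. By \eqref{eq:commutator}, $E\cap\Pi$ is movable. Three such cuts
produce a triangle.\qed
\end{proof}

\begin{lemma}
\label{lem:generate}
Let $\mathcal H$ be a group of area preserving bijections of $\Omega$ which
contains the smooth flow maps in $\Omega$. Suppose that for all small $a>0$ it
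contains a separated three-cycle, with images in $\Omega$, of a triangle of
area $a$. Then $\mathcal H$ contains every exchange.
\end{lemma}

\begin{proof}
Triangles of equal area are related by affine maps with Jacobian one. So by
(F3), $\mathcal H$ contains all separated three-cycles in $\Omega$ of all
triangles of small area.

Consider the exchange of $P$ and $f(P)$. Divide $\partial P$ into short arcs.
On each of them erect inside $P$ a curvilinear triangle with two straight
sides and a fixed small base angle. Then triangulate the remaining polygon
finely. This cuts $P$ into cells of arbitrarily small area which, in suitable
Cartesian coordinates, have the form
\[
K=\{0\le x\le x_0,\ \gamma_-(x)\le y\le\gamma_+(x)\}.
\]
Here $\gamma_\pm$ are smooth, and $\gamma=\gamma_+-\gamma_-$ is positive on
$(0,x_0]$ with a simple zero at $0$. It suffices to treat the exchange of $K$
and $f(K)$.

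The function $\xi(x)=x\,(2x^{-2}\int_0^x\gamma)^{1/2}$ is smooth, with
$\xi'>0$ and $\xi\xi'=\gamma$. Hence $(\xi,(y-\gamma_-)/\xi')$ is a copy of
$K$ whose image is a straight triangle. Cutting this triangle along a median,
we get $K=g_1(\Delta)\cup g_2(\Delta)$ with two copies $g_1,g_2$ of one
triangle $\Delta$. With $g_3=fg_1$ and $g_4=fg_2$, the exchange is the even
permutation $(g_1\,g_3)(g_2\,g_4)$.

Since $\Delta$ has small area, there are two more copies $g_5,g_6$ with
disjoint images in $\Omega\setminus(P\cup f(P))$. The three-cycles
$(g_i\,g_5\,g_6)$, $i=1,\dots,4$, are separated, and they generate all even
permutations of the six copies.\qed
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\Psi$ be a finite composition of exchanges and smooth flow maps in
$\Omega$. Then $\Psi\in\cG$, and for every $s\ge2$ there is a constant
$C=C(\Psi,s,\Omega)$ with
\[
c_s(\Psi,\eps)\le C|\log\eps|^\nu\qquad\text{for }0<\eps\le\tfrac12 .
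\]
\end{theorem}

\begin{proof}
The three-cycle of Lemma~\ref{lem:triangle} lies in some $\cS(B_R)$. Shrinking
it by any sufficiently small factor and translating it gives an element of
$\cS(\Omega)$. So Lemma~\ref{lem:generate} applies to $\cS(\Omega)$. It also
applies to $\cG$ by Theorem~\ref{thm:exact}, since a three-cycle of disjoint
translates of a triangle is piecewise smooth.\qed
\end{proof}

\section{The Optimal Value of the Cost Functional}
\label{sec:5}

We return to problem \eqref{eq:value}. The \emph{broken bar} is the following
pair of $BV$ images. Let $P\subset\Omega$ be a closed rectangle, let $Q_1$ be
its left half, and let $Q_2\subset\Omega\setminus P$ be a translate of its
right half. Put $u_0=1_P$ and $u_T=1_{Q_1\cup Q_2}$. These images are related
by one exchange.

\begin{theorem}[Optimal value]
\label{thm:value}
Let $u_0\in L^\infty(\Omega)$ and $u_T=u_0\circ\Psi^{-1}$. The following holds
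for small $\lambda$, with constants $c,C>0$ independent of $\lambda$.
\begin{enumerate}
\item If $\Psi$ is piecewise smooth and $1\le s<2$, then some $b\in Y_s$
transports $u_0$ exactly to $u_T$, and $v_s(\lambda)\le C\lambda$.
\item If $\Psi$ is a finite composition of exchanges and smooth flow maps and
$s\ge1$, then $v_s(\lambda)\le C\lambda|\log\lambda|^{2\nu}$.
\item For the broken bar and every $s\ge1$ we also have
$v_s(\lambda)\ge c\lambda|\log\lambda|^{2\nu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:exact}. The second follows from
Theorem~\ref{thm:upper} with $\eps=\lambda$, since the data term is then at
most $2\|u_0\|_\infty^2\lambda$.

For the third statement let first $s<2$. Every smooth test function $\varphi$
satisfies
\[
\Big|\int_\Omega(u(1)-u_0)\,\varphi\,dz\Big|
\le\|u_0\|_{L^2}\|\nabla\varphi\|_{L^\infty}\|b\|_s .
\]
As $u_0\ne u_T$, the two terms in \eqref{eq:value} cannot both tend to zero.
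So $v_s(1)>0$, and $v_s(\lambda)\ge\lambda v_s(1)$ for $\lambda\le1$.

Now let $s\ge2$ and $b\in Y_s$. The squared misfit is the area of the
symmetric difference of $\Phi_b(P)$ and $Q_1\cup Q_2$. If it is at least
$\sqrt\lambda$, the data term alone gives the bound. Otherwise the connected
set $\Phi_b(P)$ meets both $Q_1$ and $Q_2$. Hence there is $z\in P$ such that
$\Phi_b(z)$ has distance at least $\frac12\operatorname{dist}(Q_1,Q_2)$ from
$Q_1\cup Q_2$. The points of $P$ which are not mapped into $Q_1\cup Q_2$ have
area less than $\sqrt\lambda$. So some $z'\in P$ with
$|z-z'|\le C\lambda^{1/4}$ is mapped into $Q_1\cup Q_2$. By
\eqref{eq:separation} we get $\|b\|_s\ge c|\log\lambda|^\nu$, and the penalty
term gives the bound.\qed
\end{proof}

\section{Conclusion and Outlook}
\label{sec:6}

Discontinuous flow fields are not needed to match two frames related by a
piecewise smooth motion with Jacobian one in the interior of the image. Time
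dependent $H^1$ fields do this exactly, and so do $H^s$ fields for every
$s<2$. The $H^3$ model cannot produce a jump. For block motions, however, its
optimal value is at most $C\lambda|\log\lambda|^2$, and this order cannot be
improved in general.

The fields constructed here are competitors in \eqref{eq:value}. We do not
claim that they are minimizers, or that their intermediate images follow the
true motion, so $BV$ fields may still give better interpolations. For $s\ge2$
we have proved the upper bound only for compositions of exchanges and smooth
flow maps. Whether it holds for every piecewise smooth map remains open.

\end{document}
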